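# The Control Energy of Guaranteed-Performance Consensus with Symmetric Adaptive Weights and Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ identical stabilizable linear agents that are not asymptotically stable. They are coupled through a fixed Riccati gain and adjustable symmetric nonnegative weights, over connected undirected graphs that switch with dwell time $T$. This paper determines the control energy needed to keep the all-pair disagreement cost within a fixed factor $\beta>1$ of a topology-free bound. For any fixed $\theta<1$ and all sufficiently small $T\ge N^{-\theta}$, the least worst-case energy, relative to the initial disagreement, has the exact order $\ln N/(T\ln(1/T))$. The lower bound holds for every causal weight law, including centralized ones, and uses only path graphs. The matching law uses global information at the switching instants. A completely distributed protocol, whose weights may be unbounded, keeps the sum of disagreement cost and energy within order $(\ln(N/T)/T)^{1+\varepsilon}$ without knowing $N$ or $T$. The upper bounds extend to Lipschitz nonlinear agents under the corresponding Riccati inequality.

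## I. Introduction

In formation keeping and synchronization, agents must agree while each of them sees only the relative states of its neighbors. Convergence alone is seldom enough. A designer also needs to know in advance how much disagreement will accumulate and how much control energy will be spent.

For first-order agents, Cao and Ren [2] showed that the optimal interaction for a global quadratic cost is a complete graph. For a prescribed fixed or switching topology, guaranteed-cost criteria give sufficient conditions on constant gains [3], [4]. Such designs typically need bounds on the Laplacian eigenvalues. Adaptive edge weights remove this need as far as convergence is concerned, also under switching [5].

Xi, Wang, Liu and Wang [1] asked for a performance guarantee that is independent of both the topologies and the switching. They measure disagreement over all pairs of agents, assume a dwell time, and reset the weight of every new link. Their bound is the sum of a topology-free initial-state term $V_0$ and an integral along the closed-loop trajectory. The integral is not known in advance, and control energy is not charged. Three questions remain: (i) Can the guarantee be reduced to a constant multiple of $V_0$? (ii) What is the least energy with which any adaptation of the weights can achieve this? (iii) How much is lost if the protocol must be completely distributed?

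This paper studies these questions for symmetric nonnegative weights and the Riccati gain of [1]. Suppose the agents are not asymptotically stable, and fix $\beta>1$ and $\theta<1$. The least energy that guarantees the disagreement cost $\beta V_0$ is then of order

$$\frac{\ln N}{T\ln(1/T)}\,V_0$$

for all sufficiently small dwell times $T\ge N^{-\theta}$. Hence no such protocol has a guaranteed linear quadratic cost that is independent of the network and its switching. For single integrators, the range cannot be extended to $\theta>1$. For question (iii), a protocol with possibly unbounded weights and no knowledge of $N$ or $T$ has total cost $O((\ln(N/T)/T)^{1+\varepsilon})V_0$.

These results differ from earlier work in three respects. First, the limits in [6], [7] concern linear time-invariant feedback on fixed lattices. Here the weights may depend on the entire history of the entire network. Second, the bounds for nonlinear or time-varying averaging in [8], [9] concern convergence time and sums of edge lengths, whereas the quantity bounded here is the control energy of high-order agents. Third, the logarithm is closely related to a result of Gupta, Balakrishnan and Ramdas [10]: the worst-case length of a quadratic gradient flow grows as the square root of the logarithm of the condition number. They treat one fixed flow. Here the flow is chosen by a controller and the graph by an adversary, and the main issue is the dependence on $T$.

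Section II states the problem. Section III proves the matching energy bounds, and Section IV gives distributed protocols. Section V treats Lipschitz agents. Section VI contains two examples, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the sum norm, $\otimes$ the Kronecker product, and $|I|$ the size of a set. Positive constants $c,C$ may change from line to line. They depend only on the agent data $A,B,Q,R,\gamma$ and on parameters declared fixed. They never depend on $N$, $T$, the switching signal or the initial state.

## II. Problem description

### A. Modeling the switching topology

The topology is a right-continuous, piecewise constant, connected undirected graph on $N\ge2$ nodes. Its switching instants satisfy $t_0=0$ and $t_{m+1}-t_m\ge T$, where $0<T\le1/2$. The neighbor set of node $i$ is $\mathcal N_i(t)$.

The 0-1 Laplacian is denoted by $L$. Its nonzero eigenvalues lie in $[N^{-2},N]$ [11]. Each present link has a weight $w_{ik}=w_{ki}\ge0$, and $L_w$ is the weighted Laplacian.

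### B. Describing guaranteed performance with an energy budget

The agents are

$$\dot x_i=Ax_i+Bu_i,\qquad i=1,\dots,N,\tag{1}$$

where $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times p}$ has full column rank, and $(A,B)$ is stabilizable. As in [1], fix $Q>0$, $\gamma>0$ and $R>0$ with

$$RA+A^\top R-\gamma RBB^\top R+2Q\le0,\tag{2}$$

and use the protocol

$$u_i=K\sum_{k\in\mathcal N_i(t)}w_{ik}(t)(x_k-x_i),\qquad K=B^\top R.\tag{3}$$

Let $\zeta_i=x_i-\frac1N\sum_kx_k$, $V=\sum_i\zeta_i^\top R\zeta_i$ and $V_0=V(0)$. The disagreement cost of [1] and the control energy are

$$J_x=\frac1N\sum_{i,k}\int_0^\infty(x_k-x_i)^\top Q(x_k-x_i)\,dt,\qquad J_u=\sum_i\int_0^\infty\|u_i\|^2dt.$$

**Definition 1.** A *weight law* assigns measurable, locally bounded, symmetric nonnegative weights to every initial state and switching signal. It must be causal: for a given initial state, two signals that agree on $[0,t)$ receive the same weights on $[0,t)$.

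**Definition 2.** For $\beta\ge1$, the *least energy budget* $E_\beta(N,T)$ is the infimum of all $E$ for which some weight law gives

$$J_x\le\beta V_0,\qquad J_u\le EV_0$$

for every initial state and every switching signal with dwell time $T$.

**Remark 1.** A weight law may use $N$, $T$, the current graph and all past states. Thus a lower bound on $E_\beta$ applies to every adaptive, nonlinear or event-triggered rule for the weights in (3). It does not cover asymmetric weights or protocols of another form.

## III. Energy criteria for guaranteed-performance consensualization

This section first records some dissipation inequalities. It then derives a sufficient energy budget, a necessary one, and the exact order.

Put $\Gamma=KB=B^\top RB>0$. After an orthogonal change of input coordinates, $\Gamma$ is diagonal. Define

$$y_i=K\zeta_i,\quad S=2\sum_i\zeta_i^\top Q\zeta_i,\quad P=y^\top(L_w\otimes I)y,\quad Y=\tfrac12y^\top(I\otimes\Gamma^{-1})y.$$

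Then $J_x=\int_0^\infty S\,dt$, and $S$, $V$ and $\|\zeta\|^2$ are comparable. From (1)–(3),

$$\dot V\le-S+\gamma\|y\|^2-2P,\tag{4}$$

$$\dot y=(I\otimes\Gamma)u+f,\qquad u=-(L_w\otimes I)y,\qquad\|f\|^2\le CS,\tag{5}$$

$$\dot Y=-P+y^\top(I\otimes\Gamma^{-1})f,\tag{6}$$

where $f=(I\otimes KA)\zeta$.

Suppose the weights are absolutely continuous between switches and satisfy $\dot w_{ik}\le\rho(t)w_{ik}$. Then $\dot P\le\rho P-2u^\top\dot y$, so (5) gives

$$c\|u\|^2\le-\dot P+\rho P+CS.\tag{7}$$

By (4), $\dot V\le\omega V$ with $\omega=\gamma\|\Gamma\|$. Hence $J_x<\infty$ implies consensus. Also, for any instants $0=t_0<t_1<\cdots$ spaced at least $T$ apart,

$$\sum_{t_m\le t}V(t_m)\le V_0+\frac CT\int_0^tS.\tag{8}$$

Finally, the constant weights $\gamma N^2$ give $P\ge\gamma\|y\|^2$ and $\|u\|^2\le\gamma N^3P$. By (4), they achieve

$$J_x\le V_0,\qquad J_u\le\gamma N^3V_0\tag{9}$$

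for every $T$.

### A. A sufficient energy budget

**Theorem 1.** For fixed $\beta>1$ there are $C,T_1>0$ such that, for all $N$ and all $T\le T_1$,

$$E_\beta(N,T)\le\frac CT\Big(1+\frac{\ln N}{\ln(1/T)}\Big).$$

*Proof.* Let $q=4+24\ln N/\ln(1/T)$. Consider one switching interval, shifted to $[0,H)$ with $H\ge T$. If the interval is infinite, take an arbitrary finite $H\ge T$. Put $y_0=y(0)$ and

$$D(s)=\tfrac12y_0^\top(I\otimes\Gamma^{-1})\big(I-e^{-2sL\otimes\Gamma}\big)y_0.$$

The eigenvalue bounds give $D(s)\le sN\|y_0\|^2$ and $D(N^2)\ge c\|y_0\|^2$.

*The weights.* Choose $s_*\in(0,N^2]$ to maximize $D(s)s^{-2/q}$, with $s_*=N^2$ if $y_0=0$. Write $D_*=D(s_*)$. Comparison with $s=N^2$ gives $s_*^{1-2/q}\ge cN^{-1-4/q}$. Since $q\ge4$, it follows that $s_*\ge cN^{-4}$. The same comparison then gives

$$D_*\ge cN^{-12/q}\|y_0\|^2\ge c\sqrt T\,\|y_0\|^2.\tag{10}$$

Give all links the weight

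$$w(t)=\frac qT\min\big\{N^2,\ s_*(t/T)^{q-1}\big\}.$$

It reaches its cap at a time $\tau$ with $T\le\tau\le CTN^{6/(q-1)}\le CT^{3/4}$.

*The disagreement cost.* Let $\mathcal S=\int_0^HS$ and $\mathcal D=\int_0^HP$. Split $y=y^h+y^f$, where $y^h$ solves (5) with $f=0$ and $y^h(0)=y_0$. Let $P^h,P^f$ be the quadratic form $P$ evaluated on these two parts. Let $D^h(t),D^f(t)$ be their integrals over $[0,t]$.

For $t\le T$ one has $\int_0^tw=s_*(t/T)^q$. The choice of $s_*$ therefore gives

$$D^h(t)=D\big(s_*(t/T)^q\big)\le D_*(t/T)^2,\qquad D^h(T)=D_*.\tag{11}$$

Applying (6) to each part gives

$$\|y^h\|\le C\|y_0\|,\qquad\|y^f(t)\|^2+D^f(t)\le C\Big(\int_0^t\|f\|\Big)^2\le Ct\,\mathcal S.\tag{12}$$

Since $P^h\le2P+2P^f$,

$$D_*\le2\mathcal D+CT\mathcal S.\tag{13}$$

After time $\tau$, $\|y\|^2\le TP$. Together with (10), (12) and (13), this yields

$$\int_0^H\|y\|^2\le C\tau\|y_0\|^2+C\tau^2\mathcal S+T\mathcal D\le CT^{1/4}(\mathcal S+\mathcal D).$$

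For small $T_1$, (4) now gives $\mathcal S+\mathcal D\le\beta\,(V(0)-V(H))$. Summing over the switching intervals,

$$J_x+\int_0^\infty P\le\beta V_0.\tag{14}$$

*The energy.* Inequality (7) holds with $\rho=q/t$, and $P(0)=0$. Thus

$$c\int_0^H\|u\|^2\le2q\int_0^T\frac{P^h+P^f}{t}\,dt+\frac qT\mathcal D+C\mathcal S.$$

Integration by parts and (11) give $\int_0^TP^h/t\le2D_*/T$. Integration by parts, (12) and Hardy's inequality

$$\int_0^Tt^{-2}\Big(\int_0^t\|f\|\Big)^2dt\le4\int_0^T\|f\|^2$$

give $\int_0^TP^f/t\le C\mathcal S$. By (13), $\int_0^H\|u\|^2\le(Cq/T)(\mathcal S+\mathcal D)$. Summing and using (14) gives $J_u\le(Cq/T)V_0$. ∎

### B. A necessary energy budget

On a path, the inputs of consecutive agents can have a large net effect only through the two end links. A large flow can cross a stretch of the path only if the outputs $Kx_i$ vary monotonically along it, or if the agents in it use large inputs.

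The adversary therefore arranges two groups of agents so that their proportions oscillate on many nested scales. The controller must remove these oscillations one scale after another, and the adversary rebuilds them at the next switch.

**Definition 3.** Let $b\ge2$ and $r\ge1$ be integers. A *$(b,r)$-barrier* of length $n$ consists of labels $\chi_1,\dots,\chi_n\in\{0,1\}$, half of each kind, and a rooted tree of intervals of positions.

The root is $\{1,\dots,n\}$. The children of an inner vertex partition it, and each has at least $1/b$ of its length. Some non-root leaves with constant label are designated *blocks*, and the other leaves are *tips*. A first or last child is never a block, and adjacent siblings are never both blocks.

- A vertex is *oscillating* if it has three children, none first or last, whose mean labels $a_1,a_2,a_3$, from left to right, satisfy $a_1-a_2\ge1/(10r)$ and $a_3-a_2\ge1/(10r)$.
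- A vertex $I$ is *rich* if the lengths of the oscillating vertices $J\subseteq I$ with $|J|\le|I|/r^2$ add up to at least $r^2|I|/5$.
- The *defect* is the number of positions that lie in some vertex which is neither rich nor a block.

Tips are never rich. The first and last positions lie in tips, and no two blocks are adjacent.

The first construction below is a finite variant of Kahane's stopped martingale with small increments [12].

**Lemma 1.**

(a) For $r\ge3$ and $0<\epsilon\le1/2$, there is a $(5,r)$-barrier of length $n_0\le\epsilon^{-C_1r^2}$ with defect at most $\epsilon n_0$. Here $C_1$ is an absolute constant.

(b) For $b\ge48$ and every even $n$, there is a $(b,1)$-barrier of length $n$ with defect at most $bn^\eta$, where $\eta=\ln4/\ln(b/3)$.

*Proof.* (a) Let $k=\lceil10\ln(1/\epsilon)\rceil$, $\ell=(6k+1)r^2$ and $n_0=10r\cdot5^\ell$. Each non-block vertex has a state $s\in\{-r,\dots,r\}$, and the root has state $0$. A non-block vertex of depth less than $\ell$ has five children of equal length:

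- If $|s|<r$, their states are $s,s+1,s-1,s,s$.
- If $s=r$ or $s=-r$, the middle child is a block of ones or zeros, respectively. The other four have state $0$.

A non-block vertex of depth $\ell$ is a tip of length $10r$ containing $5r+s$ ones. By induction from the leaves, a vertex of state $s$ has mean label $1/2+s/(10r)$. Hence every inner vertex with $|s|<r$ is oscillating.

Follow a uniformly random position down the tree. Until it reaches $\pm r$, the state is a centered random walk with step variance $2/5$. The expected time to reach $\pm r$ is at most $5r^2/2$, so the walk arrives within $5r^2$ steps with probability at least $1/2$. From any state, the position therefore enters a block within $6r^2$ steps with probability at least $1/10$. Consequently, the non-block vertices of depth $\ell-r^2$ contain at most $(9/10)^kn_0\le\epsilon n_0$ positions.

It remains to show that every non-block vertex $I$ of depth at most $\ell-r^2$ is rich. By Kolmogorov's maximal inequality, a walk from $0$ reaches $\pm r$ within $r^2$ steps with probability at most $2/5$. So, with probability at least $(4/5)(3/5)$, a random position of $I$ meets no block and at most one vertex of state $\pm r$ on the levels $0,\dots,r^2-1$ below $I$.

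Such a position lies in at least $r^2-r-1\ge r^2/2$ oscillating vertices on the levels $r,\dots,r^2-1$. These vertices have length at most $5^{-r}|I|\le|I|/r^2$. Their total length is at least $(6/25)r^2|I|$, so $I$ is rich.

(b) If $n<b$, take a single tip with equally many zeros and ones. Otherwise put $n'=2\lceil n/(2b)\rceil$, so that $n/b\le n'\le3n/b$, and put $h=n/2-2n'\ge3n/8$. Take four barriers of length $n'$, separated in order by blocks of $\lfloor h/2\rfloor$ ones, $h$ zeros and $\lceil h/2\rceil$ ones.

Every inner vertex is oscillating, and hence rich because $r=1$. The depth is at most $\ln n/\ln(b/3)$. There are thus at most $n^\eta$ tips, each shorter than $b$. ∎

The next lemma says that few agents of a barrier can be moved unless much energy is spent. It uses the norm

$$|x|_*=\|Kx\|_1+\|x-B\Gamma^{-1}Kx\|.$$

**Lemma 2.** For fixed $\kappa>0$ and $b$, there are $c_0,C>0$ with the following property. On $[0,T)$, let the topology be a path on which agents $1,\dots,n$ are consecutive. Let them be labelled by a $(b,r)$-barrier with defect $n_d$. Let $z_0,z_1$ solve $\dot z=Az$, with

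$$\|K(z_1-z_0)\|\ge\kappa,\qquad\|z_1-z_0\|\le1/\kappa\qquad\text{on }[0,T].$$

Put $e_i=x_i-z_{\chi_i}$ and assume $\|e_i(0)\|\le c_0/r$ for all $i$. Then, whatever the weights, there is a set $X$ of positions such that

$$|X|\le CZ,\qquad\sum_{i\notin X}|e_i(T)|_*\le e^{CT}\sum_{i\notin X}|e_i(0)|_*+CZ,\tag{15}$$

where $Z=n_d+r^{-2}T\sum_{i=1}^n\int_0^T\|u_i\|^2dt$.

*Proof.* Write $U(I)=\sum_{i\in I}\int_0^T\|u_i\|^2$. The flow on link $(i,i+1)$ is $F_i=w_{i,i+1}K(x_{i+1}-x_i)$, so that $u_i=F_i-F_{i-1}$. A missing end link has flow zero.

Call an interval $J$ *aligned* at time $t$ if all increments $K(x_{i+1}-x_i)$ inside $J$ lie in one closed circular cone of half-angle $45^\circ$. If $J$ is not aligned, then

$$\|F\|\le2\sum_{i\in J}\|u_i\|\quad\text{for every link inside or incident to }J.\tag{16}$$

Indeed, suppose a flow $F$ violates (16). Every flow inside $J$ differs from $F$ by less than $\|F\|/2$. It is therefore nonzero and within $30^\circ$ of $F$. The increments are positive multiples of these flows, so $J$ is aligned.

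For an inner vertex $J$, let $t_J$ be the first time in $[0,T]$ at which it is aligned, with $t_J=\infty$ if there is none. Then $J'\subseteq J$ implies $t_{J'}\le t_J$. Let $\partial J$ be the set of links that join consecutive children of $J$. These sets are disjoint for different $J$.

*Step 1: alignment requires flow.* Let $J$ be oscillating with $t_J\le T$. Let $m_1,m_2,m_3$ be the means of $Kx_i(t_J)$ over its three distinguished children. The vectors $m_2-m_1$ and $m_3-m_2$ are nonnegative combinations of increments inside $J$. Their inner product is therefore nonnegative.

Put $\Delta=K(z_1-z_0)(t_J)$. Suppose the means of $Ke_i(t_J)$ over all three children had norm at most $\kappa/(40r)$. Then the two vectors would be nonzero and within $30^\circ$ of $-\Delta$ and $\Delta$, respectively, which is impossible. So one of these means exceeds $\kappa/(40r)$ in norm.

The mean $\bar e$ of the $e_i$ over that child $J'$ satisfies

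$$\dot{\bar e}=A\bar e+B(F_{\rm right}-F_{\rm left})/|J'|,$$

and both end links of $J'$ belong to $\partial J$. For small $c_0$, variation of constants gives

$$\int_0^{t_J}\sum_{l\in\partial J}\|F_l\|\,dt\ge\frac{c|J|}{r}.\tag{17}$$

*Step 2: the costs of different scales add up.* Fix an inner vertex $I$ and a time $t\le T$. The inner vertices $J\subseteq I$ with $t_J>t$, if there are any, form a subtree rooted at $I$. Their children outside this subtree partition $I$. The links in their sets $\partial J$ are exactly the links between consecutive members of this partition.

Let $M_i$ be the largest mean of the numbers $\|u_k(t)\|$ over a vertex that contains $i$ and is contained in $I$. Each link just described is the right end link of one member $J'$ of the partition. The parent of $J'$ is not aligned at time $t$ and has length at most $b|J'|$. By (16), the flow on the link is at most $2b\sum_{i\in J'}M_i$.

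Doob's $L^2$ maximal inequality, applied to the nested partitions of $I$, states that $\sum_{i\in I}M_i^2\le4\sum_{i\in I}\|u_i\|^2$. Hence

$$\sum_{J\subseteq I:\ t_J>t}\ \sum_{l\in\partial J}\|F_l(t)\|\le4b\Big(|I|\sum_{i\in I}\|u_i(t)\|^2\Big)^{1/2}.$$

Integrating over $[0,T]$ and using (17),

$$\frac1r\sum_{\substack{J\subseteq I\text{ oscillating}\\ t_J\le T}}|J|\le C\sqrt{|I|\,T\,U(I)}.\tag{18}$$

*Step 3: the exceptional set.* Call a non-block vertex $I$ *soft* if it is not rich, or if $t_J\le T$ for every oscillating $J\subseteq I$ with $|J|\le|I|/r^2$. By (18), a vertex that is both rich and soft satisfies $|I|\le CTU(I)/r^2$. Any family of disjoint soft vertices therefore has total length at most $CZ$.

If the root is soft, take $X=\{1,\dots,n\}$ and (15) holds. Otherwise let $I_1,I_2,\dots$, from left to right, be the maximal vertices that have a soft child. Let $X$ be their union. Then $|X|\le CZ$.

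Every tip is soft, so $X$ contains all tips. The complement of $X$ thus consists of single blocks, each lying between some $I_j$ and $I_{j+1}$.

No $I_j$ is soft, by maximality and because the root is not soft. So $I_j$ contains an inner vertex of length at most $|I_j|/r^2$ that is never aligned. Choose a link $l_j$ inside that vertex. By (16),

$$\int_0^T\|F_{l_j}\|\,dt\le\frac2r\sqrt{|I_j|\,T\,U(I_j)}\le|I_j|+\frac{TU(I_j)}{r^2}.\tag{19}$$

*Step 4: the remaining agents.* Consider a block with label $\chi$ between $I_j$ and $I_{j+1}$. Let $\Omega$ be the set of positions between $l_j$ and $l_{j+1}$. Almost everywhere,

$$\frac d{dt}\sum_{i\in\Omega}|x_i-z_\chi|_*\le C\sum_{i\in\Omega}|x_i-z_\chi|_*+C\|F_{l_j}\|+C\|F_{l_{j+1}}\|.\tag{20}$$

To see this, let $\psi_i$ be one component of $K(x_i-z_\chi)$. Since $\Gamma$ is diagonal and positive, a link inside $\Omega$ contributes to $\frac d{dt}\sum_i|\psi_i|$ a nonnegative multiple of

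$$-(\operatorname{sgn}\psi_{i+1}-\operatorname{sgn}\psi_i)(\psi_{i+1}-\psi_i)\le0.$$

The second part of the norm receives no input, because $(I-B\Gamma^{-1}K)B=0$. The remaining terms come from $A$ and from the two end links.

At time $0$, each position in $\Omega\cap X$ contributes at most $C$ to the sum. The sets $\Omega$ of different blocks are disjoint. Gronwall's inequality applied to (20), followed by summation and (19), proves (15). ∎

**Theorem 2.** Suppose $A$ is not Hurwitz. There are $c,\theta_0,T_0>0$, depending only on the agent data, such that the following hold for $T\le T_0$.

(a) If $\beta\ge1$ and $\beta/T\le N^{\theta_0}$, then

$$E_\beta(N,T)\ge\frac{c\,\ln N}{T\ln(\beta/T)}.$$

(b) For fixed $\beta\ge1$ and $0<\theta<1$, there are $c',N_0>0$ such that $E_\beta(N,T)\ge c'/T$ whenever $N\ge N_0$ and $T\ge N^{-\theta}$.

Both bounds remain true if every topology is required to be a path.

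*Proof.* Fix a weight law that guarantees $J_x\le\beta V_0$.

*The initial state.* Put $g(t)=\max_{0\le s\le t}\|e^{As}\|\ge1$. Let $\alpha\ge0$ be the largest real part of an eigenvalue of $A$. Let $\nu+1$ be the length of the longest Jordan chain among eigenvalues with that real part. Then $g(t)\le C(1+t)^\nu e^{\alpha t}$.

By (2), the eigenvector of such a chain is not in $\ker K$. Its top vector $v$ therefore satisfies $\|Ke^{At}v\|\ge ct^\nu e^{\alpha t}$ for large $t$. Replacing $v$ by $e^{At'}v$ for a large $t'$ gives $\|Ke^{At}v\|\ge cg(t)$ for all $t\ge0$.

Let $v_1,v_2$ be the real and imaginary parts of $v$. For small $T_0$ and $\kappa$, and for each $t$, there is then a $j\in\{1,2\}$ with

$$\|Ke^{As}v_j\|\ge2\kappa g(t),\qquad\|e^{As}v_j\|\le\frac{g(t)}{2\kappa}\qquad(t\le s\le t+T).\tag{21}$$

Form $N'=\lfloor N/4\rfloor$ quadruples of agents, each with initial states $0,v_1,v_2,v_1+v_2$. Any remaining agents start at $0$. Then $0<V_0\le CN$. Let $\xi_i=x_i-e^{At}x_i(0)$ be the deviation from free motion.

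The topology on $[t_k,t_{k+1})$, where $t_k=kT$, will be chosen from the history up to $t_k$. By causality, this defines an admissible switching signal. Let $U_k$ be the energy spent on that interval, and put $g_k=g(t_k)$.

*Part (a).* No constant in this part depends on $\beta$. Define

$$|\xi|_t=\sup_{s\ge t}\|e^{A(s-t)}\xi\|/g(s).$$

Then $\|\xi\|/g(t)\le|\xi|_t\le\|\xi\|$ and $|e^{AT}\xi|_{t+T}\le|\xi|_t$.

Fix a small constant $\delta>0$. All quadruples start as *active*, and some are later discarded permanently. In particular, at $t_k$ we discard every quadruple that has a member with $|\xi_i(t_k)|_{t_k}>\delta$. Put

$$\Psi_k=\sum_{i\text{ active}}|\xi_i(t_k)|_{t_k}+\delta\cdot\#\{\text{discarded quadruples}\}.$$

Then $\Psi_0=0$, and discarding for a large deviation does not increase $\Psi_k$.

Let $\epsilon=c_1T/\beta$, where $c_1\le\min\{c_0,1\}$ is fixed below. Choose $C_2$ so that the barriers of Lemma 1(a) satisfy $(r/\epsilon)^{2d}n_0/\epsilon\le\epsilon^{-C_2r^2}$ for all $r\ge3$ and $\epsilon\le1/2$. Set

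$$r=\Big\lfloor\sqrt{\ln N/(C_2\ln(1/\epsilon))}\Big\rfloor.$$

Since $\beta/T\ge2$, one has $\ln(1/\epsilon)\le C\ln(\beta/T)$. Thus $r\ge3$ if $\theta_0$ is small.

At time $t_k$, take $j$ from (21). Split each active quadruple into two ordered pairs whose initial states differ by $v_j$. After division by $g_k$, the current states of these pairs lie in a fixed bounded subset of $\mathbb R^{2d}$. Partition this subset into at most $C(r/\epsilon)^{2d}$ cells of diameter at most $\epsilon/r$.

Within each cell, collect the pairs into groups of $n_0/2$. At most $C(r/\epsilon)^{2d}n_0\le C\epsilon N$ pairs are left over. Arrange each group as a barrier, with the first members of its pairs at labels $0$ and the second members at labels $1$. Join all barriers and all other agents into one path.

Apply Lemma 2 to $x/g_k$ on each barrier. For $z_0,z_1$, take the free trajectories that start from the scaled states of one of its pairs. The hypotheses hold by (21) if $\delta$ is small.

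At $t_{k+1}$, also discard every quadruple that has a left-over member or a member in an exceptional set. This discards at most $C(\epsilon N+TU_k/r^2)$ quadruples. For the agents of the other active quadruples, (15) gives

$$\sum_i\|x_i(t_{k+1})-e^{AT}x_i(t_k)\|\le Cg_k\Big(\epsilon N+\frac{TU_k}{r^2g_k^2}\Big).$$

The vectors on the left equal $\xi_i(t_{k+1})-e^{AT}\xi_i(t_k)$. Therefore

$$\Psi_{k+1}\le\Psi_k+C\big(\epsilon g_kN+TU_k/r^2\big).\tag{22}$$

While $\Psi_k\le\delta N'/2$, at least half of the quadruples are active, and (21) gives $V(t_k)\ge cNg_k^2$. But (8) gives $\sum_kV(t_k)\le C\beta N/T$. Hence there is a first $k_*$ with $\Psi_{k_*}>\delta N'/2$, and

$$k_*\le\sum_{k<k_*}g_k\le C\beta/T.\tag{23}$$

Keep the topology constant after $t_{k_*}$. Summing (22) gives

$$cN\le Cc_1N+CTJ_u/r^2.$$

For small $c_1$, it follows that $J_u\ge cr^2N/T\ge cr^2V_0/T$. This proves (a).

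*Part (b).* Fix $b$ so that $\eta<1-\theta$ in Lemma 1(b). Repeat the construction with $|\cdot|_*$ in place of $|\cdot|_t$, a sufficiently small $\delta$, and no cells.

At time $t_k$ the active pairs are of two kinds, according to their initial states. Put all pairs of each kind into one barrier from Lemma 1(b). Take for $z_0,z_1$ the corresponding trajectories $e^{At}x_i(0)/g_k$. Then $e_i=\xi_i/g_k$, no pair is left over, and (15) gives

$$\Psi_{k+1}\le e^{CT}\Psi_k+C\big(g_kN^\eta+TU_k\big).$$

Inequality (23) holds as before. Consequently,

$$cN\le Ce^{C\beta}\big(\beta N^{\eta+\theta}+TJ_u\big).$$

Since $\eta+\theta<1$, this gives $J_u\ge c'V_0/T$ for large $N$. ∎

### C. The exact order

**Theorem 3.** Suppose $A$ is not Hurwitz, and fix $\beta>1$ and $0<\theta<1$. There are $c,C,T_2>0$ such that, whenever $N^{-\theta}\le T\le T_2$,

$$\frac{c\,\ln N}{T\ln(1/T)}\le E_\beta(N,T)\le\frac{C\,\ln N}{T\ln(1/T)}.$$

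*Proof.* In this range $\ln N\ge\ln(1/T)$, so Theorem 1 gives the upper bound. If $\beta/T\le N^{\theta_0}$, Theorem 2(a) gives the lower bound. Otherwise $\ln N/\ln(1/T)$ is bounded, and Theorem 2(b) gives it. A small $T_2$ ensures $N\ge N_0$. ∎

Guaranteed-cost criteria usually bound the sum of the two costs. Let $\Pi(N,T)$ be the infimum of all $\Pi$ for which some weight law guarantees $J_x+J_u\le\Pi V_0$.

**Corollary 1.** Suppose $A$ is not Hurwitz. There are $c,C,T_3>0$ and $0<\theta_1<1$ such that, whenever $N^{-\theta_1}\le T\le T_3$,

$$\frac{c\,\ln N}{T\ln((\ln N)/T)}\le\Pi(N,T)\le\frac{C\,\ln N}{T\ln(1/T)}.$$

The two sides have the same order if also $T\le1/\ln N$.

*Proof.* Theorem 1 with $\beta=2$ gives the upper bound. For the lower bound, put $\beta=(\ln N)/T$ and $\theta_1=\min\{\theta_0/3,1/2\}$. For small $T_3$, one has $\beta/T\le N^{\theta_0}$. A guarantee $\Pi$ either exceeds $\beta$ or is at least $E_\beta(N,T)$. Now apply Theorem 2(a). ∎

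**Remark 2.** On a complete graph, the weights $\gamma/N$ give $J_x+J_u\le(1+\gamma)V_0$ by (4). So the growth in Corollary 1 is caused by the topologies and their switching. All graphs used in Theorem 2 have the same 0-1 Laplacian spectrum. An analysis based only on those eigenvalues cannot detect the dependence on $T$.

## IV. Completely distributed consensualization

The law of Theorem 1 computes $s_*$ from the whole network. This section gives link-wise laws. They use the idea of resetting new links from [1], together with the local-degree weights of [13].

Whenever a link appears, including at time $0$, set

$$w_{ik}=\frac1{\max\{|\mathcal N_i|,|\mathcal N_k|\}},\qquad\text{and then let}\quad\dot w_{ik}=\rho(t)w_{ik}\tag{24}$$

for as long as the link is present.

**Theorem 4.**

(a) Fix $\beta>1$, and suppose $T$ and a bound $\bar N\ge N$ are known. Use (24) with $\rho=M\ln\bar N/T$, and stop each weight at $(1+\gamma)\bar N^2$. For a sufficiently large constant $M$,

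$$J_x\le\beta V_0,\qquad J_u\le\frac{C\ln\bar N}{T}V_0.$$

(b) Fix $\varepsilon>0$. Use (24) with $\rho(t)=e^{at}$, where $a=\omega/\varepsilon$, and with no cap. This protocol does not depend on $N$ or $T$. With $\Lambda=\ln(N/T)/T$, it gives

$$J_x\le C\Lambda^\varepsilon V_0,\qquad J_u\le C\Lambda^{1+\varepsilon}V_0.$$

*Proof.* Deleting links cannot increase $P$. The links created at $t_m$ add at most $2\|y(t_m)\|^2$ to it. Hence (7) and (8) give

$$J_u\le C\Big(\int_0^\infty\rho P\,dt+V_0+J_x/T\Big).\tag{25}$$

(a) All weights are at least $1/N$. They therefore reach the cap within time $CT/M$ after each $t_m$. From then until the next switch, $P\ge\gamma\|y\|^2$. By (4) and (8),

$$\int_0^t(S+P)\le V_0+\frac{CT}M\sum_{t_m\le t}V(t_m)\le V_0+\frac CM\Big(V_0+\int_0^tS\Big).$$

For large $M$, this gives $J_x+\int_0^\infty P\le\beta V_0$. The energy bound follows from (25).

(b) Define $t_*$ by $\rho(t_*)=M\Lambda$, where $M$ is a large constant. Put

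$$h(t)=\frac{12e^a\ln(N\rho(t))}{\rho(t)},\qquad V_*=e^{\omega t_*}V_0=(M\Lambda)^\varepsilon V_0.$$

For $t\ge t_*$, one has $h(t)\le h(t_*)\le12e^aT(2+\ln M)/M$. Thus $M$ can be chosen so that $t_*\ge1$ and $h(t)$ is an arbitrarily small fixed fraction of $T$.

Let $t\ge t_*$. On $[t-h(t),t]$, the rate is at least $e^{-a}\rho(t)$. After a switch-free stretch of length $h(t)/4$ in this window, every weight is at least $N^2\rho(t)^3$. So, until the next switch,

$$P\ge\rho(t)^3\|y\|^2.\tag{26}$$

For large $M$, (4) then gives $\dot V\le-cV$ after $t_*$, except within time $h(t_*)$ after a switch. At all times $\dot V\le\omega V$. Increasing $M$ if necessary,

$$V(t)\le CV_*e^{-c|t-t_*|}\qquad(t\ge0).\tag{27}$$

It follows that $J_x\le CV_*$. By (4), also $\int_0^{t_*}\rho P\le C\Lambda V_*$.

For $t\ge t_*$, the window $[t-h(t),t]$ contains a switch-free stretch of length $h(t)/2$, and (26) holds on its second half. By (6), the unforced part of (5) shrinks over the window by a factor at most $C\exp(-c\rho(t)^3h(t))\le Ch(t)$. The forced part is at most $Ch(t)\max\|\zeta\|$, with the maximum taken over the window. Using (27),

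$$\rho(t)\|y(t)\|\,\|\zeta(t)\|\le C\ln(N\rho(t))\,V_*e^{-c(t-t_*)}.$$

Multiply (6) by $\rho$ and integrate by parts. Since $\dot\rho=a\rho$ and $Y\le C\|y\|\|\zeta\|$,

$$\int_{t_*}^\infty\rho P\le\rho(t_*)Y(t_*)+C\int_{t_*}^\infty\rho\|y\|\|\zeta\|\le C\Lambda V_*.$$

Substitution in (25) completes the proof. ∎

**Remark 3.** In the range of Theorem 3, part (a) with $\bar N$ polynomial in $N$ is within a factor $O(\ln(1/T))$ of the least budget. In part (b), a link uses only a clock and the degrees of its endpoints when it appears. In the range of Corollary 1, every weight law has worst-case total cost at least $c\Lambda V_0/\ln\Lambda$. So the exponent $1+\varepsilon$ cannot be lowered below $1$. The weights in part (b) are finite at every time, but they grow without bound on a permanent link.

## V. Extensions to Lipschitz nonlinear cases

Consider the agents

$$\dot x_i=Ax_i+\varphi(x_i)+Bu_i,\qquad\|\varphi(x)-\varphi(x')\|\le\mu\|x-x'\|.\tag{28}$$

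Constants may now also depend on $\mu$.

**Theorem 5.** Suppose $R>0$ satisfies the nonlinear criterion of [1],

$$RA+A^\top R-R(\gamma BB^\top-I)R+2Q+\mu^2I\le0.\tag{29}$$

Then Theorems 1 and 4 hold for (28), with the same weight laws. If $A$ is not Hurwitz and the guarantee is required for every $\mu$-Lipschitz $\varphi$, then Theorem 3 holds as well.

*Proof.* Let $\tilde\varphi_i=\varphi(x_i)-\frac1N\sum_k\varphi(x_k)$, and let $\bar x$ be the mean state. The mean minimizes the sum of squared distances, so

$$\sum_i\|\tilde\varphi_i\|^2\le\sum_i\|\varphi(x_i)-\varphi(\bar x)\|^2\le\mu^2\|\zeta\|^2.$$

Since $2\zeta_i^\top R\tilde\varphi_i\le\|R\zeta_i\|^2+\|\tilde\varphi_i\|^2$, inequality (29) gives (4). Relations (5)–(8) hold with $f_i=K(A\zeta_i+\tilde\varphi_i)$. The proofs of Theorems 1 and 4 use no other property of the agents.

For the lower bound, take $\varphi=0$ and note that (29) implies (2). ∎

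## VI. Illustrative examples

**Example 1 (Single integrators).** Let $A=0$, $B=R=\gamma=1$ and $Q=1/2$, so that $S=V=\|\zeta\|^2$.

On a fixed path, a common constant weight $w$ gives $J_x=V_0/(2w\lambda_2)$ on the slowest mode and $J_u=w\lambda_NV_0/2$ on the fastest. Here $\lambda_2\le\pi^2/N^2$ and $\lambda_N\ge2$. Such a design needs a budget of at least $N^2/(2\pi^2\beta)$.

In contrast, for every $T>0$ and $\beta>1$,

$$E_\beta(N,T)\le27N.\tag{30}$$

Hence Theorem 3 would be false for any $\theta>1$.

To prove (30), normalize $V_0=1$, put $\phi=3\sqrt N$, and take a large number $W$. Maintain a growing set $\mathcal C$ that starts with one agent of largest state. Another agent joins as soon as its state is at least $\min_{i\in\mathcal C}x_i-1/W$.

Links inside $\mathcal C$ get the weight $W$. Each connected component $\mathcal C'$ of $\mathcal C$ uses one link to an outside agent, weighted so as to carry the outflow $\phi|\mathcal C'|/|\mathcal C|$. This weight is at most $\phi W$. All other weights are zero.

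Define a level by $\ell(0)=\max_i\zeta_i(0)$ and $\dot\ell=-\phi/|\mathcal C|$. At most $N+1/T$ joins and switches occur before time $1$. Between these events, the errors $e_i=\zeta_i-\ell$ on a component satisfy $\dot e=-WL'e+f'$. Here $L'$ is the Laplacian of the component, and $f'$ is constant with zero sum.

By induction over the events, $e=O(1/W)$, where the implied constants depend only on $N$ and $T$. After each event, $\dot e$ is $O(1)$, has zero sum, and decays at rate at least $W/N^2$. Thus $\int\|\dot e\|^2=O(1/W)$. The outside agents receive the total inflow $\phi$, so $\|u\|^2\le3\phi^2+2\|\dot e\|^2$.

Since $\|\zeta\|\le1$, one has $|\mathcal C|\le\min\{N,(\ell-O(1/W))_+^{-2}\}$. Since $\mathcal C$ contains the largest state, $\ell\ge-O(1/W)$. The elapsed time is therefore at most

$$\frac1\phi\Big(\int_0^\infty\min\{N,s^{-2}\}\,ds+O(1/W)\Big)=\frac23+O(1/W).$$

So all agents join before time $1$, and at that moment $V=O(W^{-2})$. From then on, use the constant weights of (9). Letting $W\to\infty$ proves (30).

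**Example 2 (Double integrators).** Let

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad R=\begin{bmatrix}\sqrt3&1\\1&\sqrt3\end{bmatrix},\quad Q=\tfrac12I,\quad\gamma=1.$$

Then (2) holds with equality, and $K=[1\ \ \sqrt3]$. For fixed $\beta>1$ and $N\to\infty$, Theorem 3 gives the following orders.

| Dwell time $T$ | Order of $E_\beta(N,T)$ |
|---|---|
| small constant | $\ln N$ |
| $1/\ln N$ | $(\ln N)^2/\ln\ln N$ |
| $N^{-1/2}$ | $\sqrt N$ |

## VII. Conclusions

For stabilizable, non-Hurwitz agents with a fixed Riccati gain and symmetric nonnegative weights, a topology-free guarantee $J_x\le\beta V_0$ is achievable for every $\beta>1$. Its least energy budget has order $\ln N/(T\ln(1/T))$ for sufficiently small $T\ge N^{-\theta}$, with $\theta<1$. No causal adaptation of the weights improves this order. Resetting new links and ramping their weights gives a completely distributed protocol with total cost $O((\ln(N/T)/T)^{1+\varepsilon})V_0$, at the price of unbounded weights.

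The constants have not been optimized. It remains to determine the budget of high-order agents for $T$ near or below $1/N$, the effect of asymmetric weights, and whether a link-wise law can attain the exact order.
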